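# Polynomial Composition Activations at the Entropy Limit: Exact Asymptotics for Sobolev Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

PolyReLU is an activation obtained by composing ReLU with a trainable polynomial. Zhuo et al. proved that PolyReLU networks of size $O(\epsilon^{-d/n})$ approximate the unit ball of $\mathcal W^{n,\infty}([-1,1]^d)$ within $\epsilon$. For a fixed piecewise polynomial activation, the best possible number of parameters is known to be of order $\epsilon^{-d/(2n)}$. We show that a trainable activation passes this barrier, and we determine the **exact leading constant**. Let $H_\epsilon\asymp\epsilon^{-d/n}$ be the metric entropy of the ball. The least number of parameters of a network with one shared PolyReLU, coefficients included, is $(2+o(1))\sqrt{H_\epsilon/\log_2H_\epsilon}$. We also study networks with $U$ neurons, $W\gg U$ weights and polynomially bounded order $r$. We find their optimal error up to a factor $1+o(1)$ whenever $W=o(U^2)$, $r=1$ or $r\to\infty$, and up to an explicit constant otherwise. In particular, size $(1+o(1))(6H_\epsilon/\log_2(r+1))^{1/3}$ suffices, whereas ReLU networks need $(1+o(1))(6H_\epsilon)^{1/3}$.

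## 1 Introduction

Polynomial composition activations were introduced by Zhuo et al. (2024) for large language models. Their main theorem gives a PolyReLU network of size $O(\epsilon^{-d/n})$ for every function in the Sobolev unit ball. This order is optimal for parameters that depend continuously on the target. Without that restriction, ReLU networks need only $O(\epsilon^{-d/(2n)})$ parameters, and no fixed piecewise polynomial activation does better (Yarotsky & Zhevnerchuk, 2020; Siegel, 2023). These results therefore do not show what a trainable polynomial contributes.

We answer this question by computing leading constants. The underlying rule is that a real parameter can supply $\log_2(r+1)$ bits for every neuron that comes after it, and that the network must supply $H_\epsilon$ bits in total. To attain this rule, almost every neuron must both store data and decode the data of earlier neurons. We achieve this by storing the data in infinitesimal perturbations of the decoder itself.

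Our contributions are as follows.

- We prove that the optimal number of parameters with a shared PolyReLU is asymptotic to $2\sqrt{H_\epsilon/\log_2H_\epsilon}$. This is $o(\epsilon^{-d/(2n)})$ (Theorem 1).
- We prove a joint law in size, weights and order (Theorem 2). For fixed $r$ and $U\ll W\ll U^2$, the optimal error $\epsilon$ satisfies $WU\log_2(r+1)\sim H_\epsilon$.
- We deduce that every order $r\ge2$ needs asymptotically fewer neurons than ReLU (Corollary 1).

Section 2 fixes the model and Section 3 states the results. Section 4 discusses earlier work. All proofs are in Appendix A.

## 2 PolyReLU Networks

**PolyReLU.** An activation of order $r$ has the form
$$\sigma(z)=\sum_{i=0}^ra_i\,\mathrm{ReLU}(z)^i,\qquad a_i\in\mathbb R.$$
ReLU is a special case for every $r\ge1$.

**Networks and their cost.** We use general feedforward networks, as in Yarotsky (2017). Neuron $j\in\{1,\dots,U\}$ outputs $y_j=\sigma_j(z_j)$, where $z_j$ is an affine function of $x\in\mathbb R^d$ and $y_1,\dots,y_{j-1}$. The network returns one further affine function $z_{U+1}$. Its *size* is $U$. Its *weights* are the nonzero coefficients of these affine functions, including the biases.

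**Approximation errors.** Fix integers $n,d\ge1$. Let $F=F_{n,d}$ be the set of functions on $[-1,1]^d$ whose weak derivatives of orders $0,\dots,n$ are bounded by $1$. We consider $\sup_{f\in F}\inf_g\|f-g\|_\infty$ for two classes of networks $g$.

- For $E(P)$, all neurons share one PolyReLU of any order $r$, and the number of weights plus $r+1$ is at most $P$.
- For $E_r(U,W)$, there are at most $U$ neurons and $W$ weights, and each neuron has its own PolyReLU of order $r$.

**Entropy.** For a set $S$ of bounded functions, $H(S,\epsilon)$ is the binary logarithm of the least number of sets of uniform diameter at most $2\epsilon$ that cover $S$. We write $H_\epsilon=H(F,\epsilon)$. Kolmogorov & Tikhomirov (1959) proved that $H_\epsilon\asymp\epsilon^{-d/n}$.

## 3 Theoretical Analysis

We first reduce approximation to the storage of $(1+o(1))H_\epsilon$ bits. We then determine how many bits a network can store.

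### 3.1 Coding Smooth Functions at the Entropy Rate

We need the following regularity property of the entropy.

**Lemma 1.** *The limit $\kappa=\lim_{\epsilon\to0}\epsilon^{d/n}H_\epsilon$ exists and lies in $(0,\infty)$.*

**Definition 1 (Reader).** Let $c_0,\dots,c_{L-1}$ be a binary string, padded with zeros. A *reader* for it with window $\ell$ is a network that maps each integer $p\in[0,L)$ to $\sum_{0\le i<\ell}2^ic_{p+i}$.

**Lemma 2.** *There are constants $C,J$, depending only on $n,d$, with the following property. Fix $\delta\in(0,1/8]$ and let $\epsilon\to0$. Every $f\in F$ is within $(1+4\delta)\epsilon$ of a network assembled from*

1. *one reader for a string of length at most $(\kappa+C\delta)\epsilon^{-d/n}$;*
2. *$J$ readers for strings of length at most $C\delta\epsilon^{-d/n}$;*
3. *$O(1)$ ReLU subnetworks, each with $O(1)$ inputs and outputs and with $\epsilon^{-o(1)}$ neurons and weights.*

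*All windows are $O(\log(1/\epsilon))$. The bounds are uniform in $f$, and any implementation of the readers may be used.*

Only one long string is read, and it is read only once. The usual median of several shifted approximants would lose a constant factor here.

### 3.2 Storing Strings in PolyReLU Networks

Statements about $(U,W,r)$ refer to any sequence of budgets with
$$U\to\infty,\qquad W/U\to\infty,\qquad 1\le r\le U^{O(1)}.\tag{1}$$
We allow $W=\infty$. Put
$$\beta=\log_2(r+1),\qquad V=\min\{U,\sqrt{2W}\},\qquad \Phi=\frac{UV^2}{2}-\frac{V^3}{3}+\frac{rU^2}{2}.\tag{2}$$
If the first $V$ neurons are fully interconnected, then $\Phi$ is, to leading order, the number of pairs formed by a parameter and a later neuron. Let $T_r$ be the Chebyshev polynomial of degree $r$, and define
$$\hat\sigma_r(z)=\tfrac12\big(1-T_r(1-2\,\mathrm{ReLU}(z))\big).$$

**Lemma 3.**

*(a) Let $W,r\to\infty$ with $r\le W^{O(1)}$ and $\ell=O(\log W)$. Every string of length at most $(\frac12-o(1))W^2\log_2r$ has a reader with window $\ell$ and at most $W$ weights that uses only ReLU and $\hat\sigma_r$.*

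*(b) Assume (1) and $\ell=O(\log U)$. Every string of length at most $(1-o(1))\beta\Phi$ has a reader with window $\ell$, order $r$, at most $U$ neurons and at most $W$ weights.*

For the converse, fix $M$ pairs $(x_l,t_l)\in\mathbb R^d\times\mathbb R$. The *pattern* of a network $g$ is the vector $(\mathbf 1[g(x_l)>t_l])_{l\le M}$.

**Lemma 4.** *The binary logarithm of the number of patterns is at most*

*(a) $(\frac12+o(1))P^2\log_2P$ for the networks defining $E(P)$, if $M\le P^{O(1)}$;*

*(b) $(1+o(1))(\beta\Phi+V^3/3)$ for the networks defining $E_r(U,W)$, if (1) holds and $M\le U^{O(1)}$;*

*(c) $(1+o(1))\Phi$ in the setting of (b), if $r=1$.*

### 3.3 Approximation of General Smooth Functions

These lemmas give our two main results.

**Theorem 1.** *As $P\to\infty$,*
$$E(P)=(1+o(1))\left(\frac{2\kappa}{P^2\log_2P}\right)^{n/d}.$$
*Equivalently, the least number of parameters that gives error $\epsilon$ on all of $F_{n,d}$ is*
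$$(2+o(1))\sqrt{\frac{H_\epsilon}{\log_2H_\epsilon}}=(1+o(1))\sqrt{\frac{4n\kappa}{d}}\;\frac{\epsilon^{-d/(2n)}}{\sqrt{\log_2(1/\epsilon)}}.$$

**Theorem 2.** *Under (1),*
$$(1-o(1))\left(\frac{\kappa}{\beta\Phi+\mathbf 1[r\ge2]\,V^3/3}\right)^{n/d}\le E_r(U,W)\le(1+o(1))\left(\frac{\kappa}{\beta\Phi}\right)^{n/d}.$$
*In particular, $E_r(U,W)\sim(\kappa/(\beta\Phi))^{n/d}$ if $W=o(U^2)$, if $r=1$, or if $r\to\infty$.*

The last assertion follows from $\Phi\ge UV^2/6$. For fixed $r$ and $U\ll W\ll U^2$, it reads
$$E_r(U,W)\sim\left(\frac{\kappa}{WU\log_2(r+1)}\right)^{n/d}.$$
In this range, the order $r=3$ used by Zhuo et al. is worth exactly as much as doubling the weights of a ReLU network. Taking $W=\infty$ instead gives the result for size alone.

**Corollary 1.** *For fixed $r$, let $U_r(\epsilon)$ be the least size that gives error $\epsilon$ on $F_{n,d}$. Then $U_1(\epsilon)\sim(6H_\epsilon)^{1/3}$, and for $r\ge2$,*
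$$(1-o(1))\left(\frac{6H_\epsilon}{\beta+2}\right)^{1/3}\le U_r(\epsilon)\le(1+o(1))\left(\frac{6H_\epsilon}{\beta}\right)^{1/3}.$$

The exact constants use connections that skip layers. The orders of magnitude do not.

**Corollary 2.** *Networks with one shared PolyReLU and connections only between consecutive layers attain error $\epsilon$ on $F_{n,d}$ with $O(\sqrt{H_\epsilon/\log H_\epsilon})$ parameters. For each order $1\le r\le\epsilon^{-O(1)}$, they also attain error $\epsilon$ with size $O((H_\epsilon/\log(r+1))^{1/3})$.*

## 4 Related Work

**Approximation rates of deep networks** beyond the classical order were found by Yarotsky (2018). They were extended by Yarotsky & Zhevnerchuk (2020), Siegel (2023) and Yang (2024). Nagler (2026) obtained the optimal error order $(K^2L^2\log K)^{-n/d}$ for ReLU networks with width $K$, depth $L$ and bounded weights. These results leave constant factors undetermined. Specially designed activations allow arbitrary accuracy at fixed size (Maiorov & Pinkus, 1999), so our comparisons concern piecewise polynomial activations.

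**Bit extraction and sign counting** are our starting tools. Bit extraction goes back to Bartlett et al. (1998), and Yarotsky & Zhevnerchuk (2020) carried it out with polynomial dynamics. Two-layer lookup tables like the one in Corollary 2 appear in Shen et al. (2020). Lemma 4 refines the counting arguments of Goldberg & Jerrum (1995) and Bartlett et al. (2019). The latter bound the VC dimension by $O(WU\log(r+1))$. For component counts with separate degrees in the variables, see Basu & Rizzie (2018).

**Asymptotically exact circuit complexity** is the model for our statements. Lemma 2 follows the local coding principle of Lupanov (1965). It uses the fractional covering argument of Lovász (1975), the two-level pointers of Jacobson (1989), and a cutoff argument familiar from the calculus of variations. Gashkov (1996) studied Shannon-type asymptotics for compact classes of functions. Vegner & Gashkov (2012) obtained the sharp order $\epsilon^{-1/2}$ for univariate Lipschitz functions and circuits with real constants. For exact entropy constants of Sobolev balls in $L_2$, see Allard & Bölcskei (2024).

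## 5 Conclusions

A shared trainable PolyReLU needs a smaller order of parameters than any fixed piecewise polynomial activation, and the optimal count has an exact asymptotic formula. Under budgets on neurons and weights, order $r$ gains a factor $\log_2(r+1)$ in storage. Within (1), the leading constant remains undetermined only for bounded $r\ge2$ and $W\gtrsim U^2$. For $r=3$, our two bounds on the size differ by the factor $2^{1/3}$.

## Appendix A. Omitted Proofs

Constants $C$ depend only on $n,d$. Constants in $O(\cdot)$ may also depend on the auxiliary numbers $\delta$ and $q$ while these are fixed. Besides $H_\epsilon\asymp\epsilon^{-d/n}$, we use three published results.

- Each $f\in F$ extends to $\mathbb R^d$ with $\mathcal W^{n,\infty}$ norm at most $C$ (Stein, 1970, Chapter VI).
- On a fixed bounded set, multiplication is approximated within $\xi$ by a ReLU network with $O(\log(1/\xi))$ neurons and weights (Yarotsky, 2017, Proposition 3).
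- If $Q$ is a polynomial of degree at most $D\ge1$ on $\mathbb R^N$, then $\{Q\ne0\}$ has at most $6(2D)^N$ connected components (Warren, 1968, Theorem 2).

We also use three elementary ReLU constructions.

*Comparisons.* The maximum or minimum of two signals costs $O(1)$ neurons. The ramp $\mathrm{ReLU}(t/\xi)-\mathrm{ReLU}(t/\xi-1)$ equals $\mathbf 1[t>0]$ outside $(0,\xi)$. Hence binary search computes $\lfloor t\rfloor$ and its binary digits with $O(\log N)$ neurons, for all $t\in[0,N]$ at a prescribed positive distance from $\mathbb Z$.

*Integer arithmetic.* The digits of an integer $p$ are obtained by taking $t=p+\frac12$, and a Boolean gate costs $O(1)$ neurons. So a polynomial-time function of $k$-bit integers costs $k^{O(1)}$ neurons and weights.

*Gates.* If $e\in\{0,1\}$ and $|z|\le A$, then
$$ez=\mathrm{ReLU}(z-A(1-e))-\mathrm{ReLU}(-z-A(1-e)).$$
A reader has finitely many valid inputs, so a suitable $A$ can always be chosen, gate by gate. For integers $a,c$, the indicator bits $[a=c]$ and $[a>c]$ cost $O(1)$ neurons and weights.

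### A.1 Proof of Lemma 1

Fix $\delta\in(0,1/8]$ and put $B_0=[\delta,1-\delta]^d$. Let $K$ be the set of $u\in\mathcal W^{n,\infty}([0,1]^d)$ whose derivatives of order $n$ are bounded by $1$ and whose derivatives of order less than $n$ vanish at $0$. Write $\|\cdot\|_*$ for the $C^{n-1}$ norm. Both $K$ and $F$ are compact in this norm.

For $m\ge2$ and $k\in\mathbb Z^d$, put $h=2/m$ and $x_k=-\mathbf 1+hk$. Let $\mathcal T_kf$ be the Taylor polynomial of $f$ of degree $n-1$ at $x_k$, and set
$$f_k(y)=h^{-n}(f-\mathcal T_kf)(x_k+hy).$$
For $k\in\{0,\dots,m-1\}^d$ we have $f_k\in K$. Sums over $k$ run over this set.

Thin sets have small entropy. Let $S$ be bounded by $C$ in $\mathcal W^{n,\infty}$ on $[0,1]^d$ or $[-1,1]^d$, and let $\Omega$ be covered by $C\delta^{1-d}$ subcubes of side $\delta$. On each subcube, subtracting a Taylor polynomial and rescaling gives entropy at most $C\delta^d\eta^{-d/n}+O(\log(1/\eta))$. Thus, for all sufficiently small $\eta$,
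$$H(S|_\Omega,\eta)\le C\delta\eta^{-d/n}.\tag{3}$$

Define the fractional entropy
$$H^*(S,\eta)=\sup_\nu\Big(-\log_2\max_{\operatorname{diam}A\le2\eta}\nu(A)\Big),$$
where $\nu$ ranges over finitely supported probability measures on $S$. It is monotone in $S$ and at most $H(S,\eta)$.

**Lemma A.1.** *Uniformly over nonempty $S\subset K|_{B_0}$, as $\eta\to0$,*
$$H(S,(1+\delta)\eta)\le H^*(S,\eta)+O(\log(1/\eta)).$$

*Proof.* Choose a $\delta\eta$-net $Y\subset S$ with $\ln|Y|=O(\eta^{-d/n})$. By the minimax theorem, there is a random subset of $Y$ of diameter at most $2\eta$ that contains each point with probability at least $2^{-H^*(S,\eta)}$. With positive probability, $\lfloor2^{H^*(S,\eta)}\ln|Y|\rfloor+1$ independent copies cover $Y$. Their $\delta\eta$-neighborhoods cover $S$. ∎

Choose $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $B_0$. Put $\gamma=\delta/(2^{n+1}\|\chi\|_{C^n})$ and
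$$\lambda(u,\rho,\eta)=H^*\big(\{v|_{B_0}:v\in K,\ \|v-u\|_*\le\rho\},\ \eta\big).$$

**Lemma A.2.** *For $f\in F$, $m\ge2$ and $\eta>0$,*
$$\sum_k\lambda(f_k,2\gamma,\eta)\le H\big(F,h^n\eta/(1+\delta)\big).$$

*Proof.* Take any $v_k\in K$ with $\|v_k-f_k\|_*\le2\gamma$, and define
$$\tilde f(x)=f(x)+h^n\sum_k\big(\chi\cdot(v_k-f_k)\big)\big((x-x_k)/h\big).$$
Let $|\alpha|=n$. On cell $k$, Leibniz's rule expresses $D^\alpha\tilde f$ as $(1-\chi)D^\alpha f_k+\chi D^\alpha v_k$ plus terms of total magnitude at most $2^n\|\chi\|_{C^n}2\gamma=\delta$. Derivatives of lower order differ from those of $f$ by at most $\delta$. Hence $\tilde f\in(1+\delta)F$. Moreover, $\tilde f(x_k+hy)=\mathcal T_kf(x_k+hy)+h^nv_k(y)$ for $y\in B_0$.

Now draw the $v_k$ independently, so that their restrictions to $B_0$ have arbitrary finitely supported laws $\nu_k$. A set of diameter at most $2h^n\eta$ contains $\tilde f$ with probability at most $\prod_k\max_{\operatorname{diam}A\le2\eta}\nu_k(A)$. A cover of $(1+\delta)F$ by such sets therefore has at least the reciprocal number of members. Take the supremum over the $\nu_k$. ∎

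*Proof of Lemma 1.* Let $\kappa=\limsup\epsilon^{d/n}H_\epsilon\in(0,\infty)$. For a finite union of sets, the corresponding limsup is the maximum of the individual ones. By compactness, there is $f\in F$ such that every $\|\cdot\|_*$-neighborhood of $f$ in $F$ has limsup $\kappa$.

Let $\phi_m(x)=f_k$ when $x$ lies in cell $k$. By Rademacher's theorem, the derivatives of $f$ of order $n-1$ are differentiable at almost every $x$. At such a point, $\phi_m(x)$ converges in $\|\cdot\|_*$ to $y\mapsto\sum_{|\alpha|=n}D^\alpha f(x)y^\alpha/\alpha!$. We can therefore fix $m$ such that, for every $m'\ge m$,
$$\|\phi_m(x)-\phi_{m'}(x)\|_*\le\gamma\quad\text{outside a set of measure }\delta.\tag{4}$$

Let $F'$ be a neighborhood of $f$ in $F$ in which $\|g_k-f_k\|_*\le\gamma$ for all $g\in F'$ and all $k$. We cover $F'$ cell by cell. The Taylor polynomials cost $O(\log(1/\eta))$ bits at accuracy $\delta h^n\eta$. Lemma A.1 handles $B_0$, and (3) handles $[0,1]^d\setminus B_0$. For small $\eta$ this gives
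$$H(F',(1+2\delta)h^n\eta)\le\sum_k\lambda(f_k,\gamma,\eta)+C\delta m^d\eta^{-d/n}.$$
Multiply by $h^d\eta^{d/n}$. By the choice of $f$, we can fix $\eta\le1$ with
$$\eta^{d/n}\int_{[-1,1]^d}\lambda(\phi_m(x),\gamma,\eta)\,dx\ge\kappa-C\delta.$$
Since $0\le\lambda\le C\eta^{-d/n}$, (4) gives the same inequality, with a larger $C$, for $\lambda(\phi_{m'}(x),2\gamma,\eta)$ and every $m'\ge m$. By Lemma A.2,
$$\epsilon_{m'}^{d/n}H_{\epsilon_{m'}}\ge\kappa-C\delta,\qquad\text{where }\epsilon_{m'}=(2/m')^n\eta/(1+\delta).$$
The entropy is monotone and $\epsilon_{m'+1}/\epsilon_{m'}\to1$. Hence $\liminf\epsilon^{d/n}H_\epsilon\ge\kappa-C\delta$. Let $\delta\to0$. ∎

### A.2 Proof of Lemma 2

*Proof.* We keep the notation of A.1 and extend $f$ to $\mathbb R^d$. Set
$$G=\lceil\log_2(1/\epsilon)\rceil,\qquad m=\lceil\epsilon^{-1/n}G^{-1/(2d)}\rceil,\qquad\eta=\epsilon/h^n.$$
Then $\eta^{-d/n}\asymp\sqrt G$ and $m^d\eta^{-d/n}=2^d\epsilon^{-d/n}$. In particular,
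$$m^d\log G=o(\epsilon^{-d/n}).\tag{5}$$

Put $I_0=[\delta,1-\delta]$, $I_1=[-3\delta,3\delta]$ and $B_\omega=\prod_iI_{\omega_i}$ for $\omega\in\{0,1\}^d$. *Family $\omega$* consists of the boxes $x_k+hB_\omega$. Here $k\in\{0,\dots,m-1\}^d$ if $\omega=0$, and $k\in\{0,\dots,m\}^d$ otherwise. We build one approximant for each family and then combine them.

**Part 1: Coarse polynomials.** Put $\bar k=G\lfloor k/G\rfloor$, coordinatewise. Let $Q_{\bar k}$ be $\mathcal T_{\bar k}f$ with its monomial coefficients rounded to multiples of $\epsilon$. There are $O(m^d/G^d)$ such polynomials, and each needs $O(G)$ bits. We store them in fixed-width tables, one for each monomial, of total length $O(m^d)$. By Taylor's theorem,
$$f(x_k+hy)=Q_{\bar k}(x_k+hy)+h^n\big(\pi_k(y)+f_k(y)\big).\tag{6}$$
Here $\pi_k$ belongs to the set $\Pi$ of polynomials of degree less than $n$ bounded by $CG^n$ on $[-1,1]^d$. Note that $H(\Pi,\delta\eta)=O(\log G)$.

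**Part 2: Local codes.** First let $\omega=0$. Partition $K$ into sets $K_1,\dots,K_T$ of $\|\cdot\|_*$-diameter at most $\gamma$, where $T$ is independent of $\epsilon$. By Lemma A.1, $(\Pi+K_t)|_{B_0}$ is a union of
$$2^{H^*(K_t|_{B_0},\eta)+O(\log G)}$$
nonempty sets of diameter at most $2(1+2\delta)\eta$. Name each set by writing $t$ in a fixed number of bits, followed by its index in a number of bits that depends only on $t$. These names are prefix-free.

Give box $k$ the name of a set containing $\pi_k+f_k$, using the $t$ for which $f_k\in K_t$. This name has length at most $\lambda(f_k,2\gamma,\eta)+O(\log G)$. Concatenate the names in lexicographic order of $k$. By Lemma A.2, Lemma 1 and (5), the resulting string has length at most
$$H_{\epsilon/(1+\delta)}+o(\epsilon^{-d/n})\le(\kappa+C\delta)\epsilon^{-d/n}.$$

For $\omega\ne0$, estimate (3) applies to $B_\omega$. The possible functions $\pi_k+f_k$ are then covered by sets of the same diameter, with names of a common length $C\delta\eta^{-d/n}+O(\log G)$. The concatenated string has length at most $C\delta\epsilon^{-d/n}$.

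In every family the names have length $O(\sqrt G)$. To locate them, we store the starting position of every $G$-th name in $O(G)$ bits. For each name we also store its offset from the preceding stored position, in $O(\log G)$ bits. By (5), these two tables have length $o(\epsilon^{-d/n})$.

**Part 3: Decoding.** All functions in a named set are $\Lambda$-Lipschitz in the $\ell_1$ norm, with $\Lambda=CG^n$. The same is true of their pointwise midrange $v=(\sup+\inf)/2$, which is within $(1+2\delta)\eta$ of each of them. Let $Z\subset B_\omega$ be an $\ell_1$-net of radius $\delta\eta/(2\Lambda)$ with $|Z|=G^{O(1)}$. For $y\in B_\omega$,
$$v(y)\le\min_{z\in Z}\big(v(z)+\Lambda\|y-z\|_1\big)\le v(y)+\delta\eta.\tag{7}$$

Suppose that $x\in[-1,1]^d$ lies in a box of family $\omega$. The network $g_\omega$ proceeds as follows.

1. It computes $k_i=\lfloor(x_i+1)/h+\omega_i/2\rfloor$ and $y=(x-x_k)/h$. The arguments of the floor function are at distance at least $\delta$ from $\mathbb Z$.
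2. It uses integer arithmetic and readers to obtain the coefficients of $Q_{\bar k}$ and the position of the name of box $k$.
3. At that position it reads a window as long as the longest name.
4. For each possible name it computes $\mathrm{ReLU}(1-\Delta)$, where $\Delta$ is the Hamming distance from the name to the prefix of the window of the same length. Exactly one of these $2^{O(\sqrt G)}$ neurons outputs $1$, and the others output $0$. Their linear combinations give the values $v(z)$, $z\in Z$.
5. It evaluates the minimum in (7), evaluates $Q_{\bar k}(x)$ within $\delta\epsilon$, and combines the two as in (6).

Thus $|g_\omega-f|\le(1+4\delta)\epsilon$ on these boxes. Apart from the readers, the cost is $2^{O(\sqrt G)}=\epsilon^{-o(1)}$.

**Part 4: Combining the families.** Put $\rho_i=\operatorname{dist}((x_i+1)/h,\mathbb Z)$. It is computed exactly by the folds $t\mapsto\min\{t,2^j-t\}$ for $j=\lceil\log_2m\rceil,\dots,0$. Define $\psi_0(\rho)=\mathrm{ReLU}(2-\rho/\delta)$, $\psi_1(\rho)=\mathrm{ReLU}(\rho/\delta-2)$, and
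$$g=\max_\omega\Big(\min\{g_\omega,1\}-2\sum_i\psi_{\omega_i}(\rho_i)\Big).$$
Outside the boxes of family $\omega$, the sum is at least $1$, so the term indexed by $\omega$ is at most $-1\le f$. Inside them, it is at most $f+(1+4\delta)\epsilon$. For every $x$, some $\omega$ makes the sum vanish, and that term is at least $f-(1+4\delta)\epsilon$. Hence $\|f-g\|_\infty\le(1+4\delta)\epsilon$.

The valid inputs and outputs of a reader are nonnegative, so each can be passed through one ReLU neuron. Connecting the modules therefore does not change the stated costs. ∎

### A.3 Proof of Lemma 3

Fix an integer $q\ge1$, which tends to infinity only at the end of each part. In this subsection $C$ is absolute. A cost is *negligible* if it is polylogarithmic in the budget for fixed $q$.

**Digits.** In case (a), put $\sigma=\tau=\hat\sigma_r$ and $I=(0,1)$. In case (b), put $I=(-1,1)$ and
$$\sigma(z)=T_r(1-2\,\mathrm{ReLU}(z))-1-2\,\mathrm{ReLU}(z),\qquad\tau(z)=1+2z+\sigma(z).\tag{8}$$
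In both cases $\sigma$ vanishes on $(-\infty,0]$. The points $\sin^2(i\pi/(2r))$, $0\le i\le r$, cut $(0,1)$ into $r$ open intervals of length less than $2/r$. The map $\tau$ sends each of them homeomorphically onto $I$. In case (b), $(-1,0)$ is one more interval with this property. We call these intervals *branches*.

We choose $R$ branches to serve as digits. In case (b) with $r\le2^{q+2}$, we take all $R=r+1$ of them. Otherwise we put $R=\lfloor r/4\rfloor$ and take one branch inside each interval $(i/R,(i+1)/R)$, $0\le i<R$. A group of $q$ digits encodes $s=\lfloor q\log_2R\rfloor$ bits by base conversion. When $r>2^{q+2}$ we have $\log_2R\ge\beta-3$ and $\beta\ge q$. So in all cases
$$s\ge(q-4)\beta.\tag{9}$$
For any finite sequence of digits, taking successive preimages gives a point $w\in I$ whose iterates $w,\tau(w),\dots$ lie in the corresponding branches. We call $w$ a *word*.

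**Stores.** A *store* has blocks $1,\dots,b$, and block $a$ holds $n_a$ arbitrarily prescribed words. It is a network depending on a number $\mu>0$. Given the address of a word $w$ in block $c$, it produces signals $u_1,\dots,u_b$, each a combination of $O(1)$ neurons, such that
$$u_a\to\tau^{q(a-c)}(w)\quad\text{as }\mu\to0,\quad\text{for all }a\ge c.\tag{10}$$
In our stores, $n_a$ is piecewise linear in $a$ with at most two pieces.

**Lemma A.3.** *At an extra cost of $Cb$ plus negligibly many neurons and weights, a store gives a reader for every string of length at most $s\sum_an_a(b-a+1)$.*

*Proof.* Order the words by block. Assign $s(b-c+1)$ consecutive positions of the string to each word in block $c$. Let the word encode the bits in those positions and the following $s\lceil\ell/s\rceil$ bits.

From $p$, compute the address of its word $w$ and its offset $ts+e$ in that word, where $0\le t\le b-c$ and $0\le e<s$. The partial sums of $n_a(b-a+1)$ have explicit polynomial formulas. This is therefore a polynomial-time computation, by binary search and division, and its cost is negligible.

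Use gates to form $u=\sum_a[a=c+t]u_a$, and pass $u$ through a pair of ReLUs. By (10), $u\to\tau^{qt}(w)$. Compute the first $q(\lceil\ell/s\rceil+1)$ points of the orbit of $u$ under $\tau$, and find the digit of each point $z$. If all branches are digits, compare $z$ with their boundedly many endpoints. Otherwise compute $\lfloor Rz\rfloor$.

There are finitely many limiting orbit points, and each lies in an open branch. So sufficiently steep ramps and a sufficiently small $\mu$ make every digit exact. Integer arithmetic then returns the window at offset $e$. The cost of this decoding is negligible. ∎

*Proof of Lemma 3(a).* A block is a chain of $q$ neurons without biases:
$$Y(z;\theta)=\sigma\big(\theta_q\,\sigma(\cdots\sigma(\theta_1z)\cdots)\big),\qquad Y(z;\mathbf 1)=\tau^q(z).$$
Write $z=\sin^2\vartheta$ with $0<\vartheta<\pi/2$, so that $\tau^j(z)=\sin^2(r^j\vartheta)$. For all but finitely many $z$, the chain rule gives
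$$\partial_{\theta_i}Y(z;\mathbf 1)=(\tau^q)'(z)\,\frac{\tau^{i-1}(z)}{(\tau^{i-1})'(z)}=(\tau^q)'(z)\sin\vartheta\cos\vartheta\;\frac{\tan(r^{i-1}\vartheta)}{r^{i-1}}.$$
These $q$ functions are linearly independent. Indeed, $\tan(r^j\vartheta)$ is unbounded near $\pi/(2r^j)$, where the tangents with smaller $j$ are bounded. So there are nonexceptional points $z_1,\dots,z_q$ for which the matrix $(\partial_{\theta_i}Y(z_j;\mathbf 1))_{j,i}$ is invertible.

Given words $w_{a,1},\dots,w_{a,q}$, choose $\xi_a\in\mathbb R^q$ with $\nabla_\theta Y(z_j;\mathbf 1)\cdot\xi_a=w_{a,j}$ for all $j$. An address is a pair $(c,j)$. A table of $O(q)$ ReLUs computes $z_j$ and $\tau^q(z_j)$, and we keep each in one neuron. Put $u_0=0$ and
$$Y_a=Y\big([a>c]u_{a-1}+[a=c]z_j;\ \mathbf 1+\mu\xi_a\big),\qquad u_a=[a>c]Y_a+[a=c]\,\frac{Y_a-\tau^q(z_j)}{\mu}.$$
Then $u_c\to w_{c,j}$, and (10) follows by continuity. This is a store with $n_a=q$ and at most $q+C$ weights per block.

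The reader of Lemma A.3 has $(q+C)b$ weights plus a negligible number. Take $b=\lfloor W/(q+C+1)\rfloor$. By (9), it handles strings of length
$$\frac{sq\,b(b+1)}{2}\ge(1-o(1))\,\frac{q(q-4)}{(q+C+1)^2}\cdot\frac{W^2\log_2r}{2}.$$
Since $q$ is arbitrary, (a) follows. ∎

*Proof of Lemma 3(b).* We use (8). Direct calculation gives $\sigma(1)=(-1)^r-3\ne0$ and $\sigma'(1)=2(-1)^rr^2-2\ne0$.

**Part 1: Placing the words.** Let $v\le b$. Block $a$ has $q$ main neurons $(a,i)$, $1\le i\le q$, with outputs $y_{a,i}$. Words are stored in two places.

- *In activations.* Neuron $(a,i)$ uses $\sigma+\mu\,p_{a,i}\circ\mathrm{ReLU}$. The polynomial $p_{a,i}$ has degree at most $r$, vanishes at $0$ and $1$, and takes prescribed words as its values at $2,\dots,r$.
- *In connections.* For $a'<a\le v$, the connection from $(a',i')$ to $(a,i)$ has weight $\mu w/(\sigma(1)\sigma'(1))$, where $w$ is a prescribed word belonging to block $a$.

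Thus $n_a=q(r-1)+q^2(a-1)[a\le v]$. Let $m_{a,i}$ be the total input that neuron $(a,i)$ receives through these connections.

An address consists of a *target* neuron $(c,\iota)$ and a number $j\in\{1,\dots,r\}$. If $j\ge2$, it denotes the word $p_{c,\iota}(j)$. If $j=1$, the address also contains a *source* neuron $(c',\iota')$ with $c'<c\le v$, and it denotes the word on the connection from source to target.

**Part 2: The network.** Let $\iota_a$ equal $\iota$ in the target block, $\iota'$ in the source block if there is one, and $0$ in all other blocks. The address computation also supplies $\iota^2$ and $\iota'^2$. Then $C$ neurons per block produce the four signals $[a\le c]$, $[a\le c]j$, $\iota_a$ and $\iota_a^2$. Since $\iota_a=0$ for $a>c$, for any constant $\Gamma$ the quantity
$$k_{a,i}=[a\le c]\big(j-2^{i-1}+1-\Gamma(i-\iota_a)^2\big)$$
is a fixed linear combination of these signals.

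Put $u_0=0$ and define the affine expressions
$$\zeta_{a,1}=u_{a-1},\qquad\zeta_{a,i+1}=1+2\zeta_{a,i}+y_{a,i}.$$
Neuron $(a,i)$ has preactivation $\zeta_{a,i}+k_{a,i}+m_{a,i}$. One extra neuron computes $\sigma(j)$, and gates produce
$$u_a=[a>c]\,\zeta_{a,q+1}+[a=c]\,\frac{\sum_iy_{a,i}-\sigma(j)}{\mu}.$$

**Part 3: Correctness.** We claim that, for large $\Gamma$ and all $\mu\le1$, every main neuron in blocks $a\le c$ outputs zero, except possibly the source and the target. We argue by induction along the network.

For $a\le c$ we have $u_{a-1}=0$. Hence $\zeta_{a,i}=2^{i-1}-1$ as long as the earlier neurons of the block output zero. The source therefore has preactivation $1$ and output $\sigma(1)$. The target has preactivation $j$ if $j\ge2$, and $1+\mu w/\sigma'(1)$ if $j=1$, where $w$ is the addressed word. The outputs of these two neurons are bounded independently of $\Gamma$ and $\mu$. Every other main neuron in these blocks has $(i-\iota_a)^2\ge1$, so its preactivation is negative when $\Gamma$ is large. This proves the claim.

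For both kinds of address, the target outputs $\sigma(j)+\mu w+O(\mu^2)$ as $\mu\to0$. Thus $u_c\to w$.

For $a>c$ we have $k_{a,i}=0$. Inductively, the outputs of all earlier main neurons converge as $\mu\to0$. Hence $m_{a,i}$ and the perturbation of the activation both tend to zero, and $\lim\zeta_{a,i+1}=\tau(\lim\zeta_{a,i})$. This proves (10).

**Part 4: Cost.** Up to negligible terms, the reader has at most $(q+C)b$ neurons and $q^2v^2/2+Cq^2b$ weights. Put $Q=q+C+1$, $b=\lfloor U/Q\rfloor$ and $v=\lfloor V/Q\rfloor$. Since $V^2/2\le W$ and $U=o(W)$, both budgets are eventually met. By (9) and $U^2=o(\Phi)$, the available length is
$$s\sum_an_a(b-a+1)=(1+o(1))\,s\left[q^2\Big(\frac{bv^2}2-\frac{v^3}3\Big)+\frac{q(r-1)b^2}2\right]\ge(1-o(1))\frac{q^2(q-4)}{Q^3}\,\beta\Phi.$$
Since $q$ is arbitrary, (b) follows. ∎

### A.4 Proof of Lemma 4

We need a form of Warren's bound that charges each variable for its own degree.

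**Lemma A.4.** *Let $\mathcal Q$ be a finite family of polynomials on $\mathbb R^N$ whose degrees in the $i$-th variable sum to at most $D_i\ge1$. Then the vector $(\mathbf 1[Q(\theta)>0])_{Q\in\mathcal Q}$ takes at most $6(12N)^N\prod_iD_i$ values.*

*Proof.* Choose one point for each of the $A$ values. Rescale the variables so that these points lie in $(-1,1)^N$. Let $\xi>0$ be smaller than every positive value of a member of $\mathcal Q$ at these points. The points then lie in different components of $\{Q_0\ne0\}$, where $Q_0=\prod_{Q\in\mathcal Q}(Q-\xi)$.

Put $D=\max_iD_i$ and $k_i=\lceil D/D_i\rceil$. The polynomial
$$Q_1(t)=Q_0\big(T_{k_1}(t_1),\dots,T_{k_N}(t_N)\big)\prod_i\big(1-T_{k_i}(t_i)^2\big)$$
has degree at most $\sum_ik_i(D_i+2)\le6ND$. There are $\prod_ik_i$ disjoint open boxes that $(T_{k_i})_i$ maps homeomorphically onto $(-1,1)^N$, and $Q_1$ vanishes on their boundaries. Each box contains at least $A$ components of $\{Q_1\ne0\}$. Hence $A\prod_ik_i\le6(12ND)^N$, which gives the claim. ∎

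*Proof of Lemma 4.* Fix the positions of the weights, and regard the weights and activation coefficients as variables. A variable has *level* $i$ if it belongs to $z_i$ or to $\sigma_i$. Shared coefficients have level $1$.

For $\pi\in\{0,1\}^U$, replace $\sigma_j$ by its constant piece if $\pi_j=0$ and by its polynomial piece if $\pi_j=1$. This turns $z_1(x_l),\dots,z_U(x_l)$ and $z_{U+1}(x_l)-t_l$ into polynomials. Let $\mathcal Q$ be the family of all these $M(U+1)2^U$ polynomials. Knowing which of them are positive determines, neuron by neuron, the pattern of the network.

**(a)** A neuron with no incoming weight or bias is constant. It can be absorbed into later biases without increasing the number of weights. So we may assume that every neuron has at least one weight. Then $U\le P$, and there are $2^{O(P\log P)}$ choices of $U$, $r$ and the positions.

List the at most $P$ variables by level, with the shared coefficients first. At most $P-i+1$ neurons lie at or after the level of the $i$-th variable. The degree of each member of $\mathcal Q$ in this variable is therefore at most $(r+1)^{P-i+1}\le P^{P-i+1}$. Apply Lemma A.4 with $D_i=M(P+1)2^PP^{P-i+1}$. The logarithm of the number of patterns is at most $\frac12P(P+1)\log_2P+O(P^2)$.

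**(b)** We allow all input weights, output weights and biases to be present, which gives $O(U)$ variables. There are at most $V^2/2$ connections between neurons, and their positions can be chosen in $2^{O(V^2\log U)}=2^{o(\Phi)}$ ways. The total number of variables is $N=O(V^2+rU)=O(\Phi/U)$.

For a given $\pi$, the degree in a variable of level $i$ is at most $\prod_{j=i}^Ur^{\pi_j}$. Summing over $\mathcal Q$ gives the bound
$$M(U+1)\,2^{i-1}(r+1)^{U+1-i}.$$
By Lemma A.4, the logarithm of the number of patterns is at most $o(\Phi)$ plus a charge of $(i-1)+\beta(U+1-i)$ for each variable of level $i$.

Since $\beta\ge1$, this charge is nonincreasing in $i$. Level $i$ contains at most $i-1$ connections between neurons, so their total charge is largest when they fill the earliest levels. It is at most
$$\sum_{i\le\min\{U,\lceil V\rceil+1\}}(i-1)\big[(i-1)+\beta(U+1-i)\big]=\frac{V^3}3+\beta\Big(\frac{UV^2}2-\frac{V^3}3\Big)+O(\beta UV).$$
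The activation coefficients and the remaining weights contribute $\beta rU^2/2+O(rU^2+\beta rU)$. All error terms are $o(\beta\Phi)$. For the term $rU^2$, this holds because
$$\frac{\beta\Phi}{rU^2}\ge\frac{\log_2(r+1)}2+\frac{V^2}{6rU},$$
and the right side tends to infinity uniformly in $r$ as $V^2/U\to\infty$.

**(c)** Fix the positions as in (b). Split the levels into consecutive groups of length $\Delta=\lceil\sqrt U\rceil$, the last possibly shorter. Consider the group ending at level $e$, and fix which neurons of the earlier groups have positive preactivation at each $x_l$.

The corresponding information for the current group is determined by at most $M\Delta2^\Delta$ polynomials. Since $r=1$, they have degree at most one in each variable. They involve $N_e\le\frac12\min\{e,V\}^2+O(U)$ variables. By Lemma A.4, there are at most $2^{N_e(\Delta+O(\log U))}$ continuations. Summing the exponents over the groups gives
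$$(1+o(1))\int_0^U\tfrac12\min\{t,V\}^2\,dt+O(\Delta V^2+U^2)=(1+o(1))\Phi.\qquad∎$$

### A.5 Proof of Theorems 1 and 2

*Proof.* **Upper bounds.** For Theorem 1, put $\Psi=\frac12P^2\log_2P$ and $r=\lfloor P/\log_2P\rfloor$. For Theorem 2, put $\Psi=\beta\Phi$.

For fixed $\theta\in(0,1)$, a fraction $\theta$ of the budgets suffices to read a string of length $(\theta^3-o(1))\Psi$. This follows from Lemma 3(a) with $W=\lfloor\theta P\rfloor$, or from Lemma 3(b) with budgets $\lfloor\theta U\rfloor$ and $\lfloor\theta^2W\rfloor$.

Take $C,J$ from Lemma 2. Fix $\theta<1/(J+1)$, put $\theta_0=1-(J+1)\theta$, and define $\epsilon$ by
$$(1+\theta)\kappa\epsilon^{-d/n}=\theta_0^3\Psi.$$
Choose $\delta\le\min\{\theta,1/8\}$ with $C\delta<\theta^3\kappa$. The long string of Lemma 2 can then be read with a fraction $\theta_0$ of the budgets, and each short string with a fraction $\theta$. Since $\log(1/\epsilon)$ is comparable to $\log P$ or $\log U$, the remaining fraction $\theta$ pays for the ReLU subnetworks. In Theorem 1 it also pays for the $r+1=o(P)$ coefficients.

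Theorem 1 requires a single activation. As $\xi\downarrow0$,
$$\hat\sigma_r(\xi z)/(r^2\xi)\to\mathrm{ReLU}(z)$$
locally uniformly. Substituting this expression for every ReLU only rescales existing weights. For small $\xi$, it changes the output by at most $\delta\epsilon$ on the cube.

In both theorems the error is thus at most $(1+5\theta)\epsilon$. Letting $\theta\to0$ gives the bound $(1+o(1))(\kappa/\Psi)^{n/d}$.

**Lower bounds.** Let $\Psi'$ be the leading term of the applicable bound in Lemma 4. Fix $\theta\in(0,1)$ and put $\epsilon=(1-\theta)(\kappa/\Psi')^{n/d}$. Suppose that, along a subsequence of budgets, every $f\in F$ has an admissible network $g_f$ within $\epsilon$.

Take all pairs $(x,t)$ with $x$ in an $\ell_1$-net of the cube of radius $\epsilon^2$ and $t\in\epsilon^2\mathbb Z\cap[-3,3]$. The net can be chosen so that the number of pairs is polynomial in $1/\epsilon$, and Lemma 4 then applies. If $g_f$ and $g_{f'}$ have the same pattern, they differ by at most $\epsilon^2$ on the net. Members of $F$ are $1$-Lipschitz in $\ell_1$, so $\|f-f'\|_\infty\le2\epsilon+3\epsilon^2$. Hence
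$$H_{\epsilon+2\epsilon^2}\le(1+o(1))\Psi'.$$
By Lemma 1, the left side is $((1-\theta)^{-d/n}+o(1))\Psi'$, a contradiction. Let $\theta\to0$. ∎

Corollary 1 is the case $W=\infty$ with $r$ fixed, where $V=U$ and $\Phi\sim U^3/6$.

### A.6 Proof of Corollary 2

*Proof.* Use (8) with $q=1$, so that $s\asymp\log(r+1)$. We build a store with all its words $w_{ij}$, $1\le i,j\le v$, in the first block.

Given $(i,j)$, one layer computes $\mathrm{ReLU}(i-k+1)$ and $\mathrm{ReLU}(\pm(j-k))$ for $1\le k\le v$. Every function of $i$ is a linear combination of the first $v$ of these outputs. A second layer can therefore compute $\mathrm{ReLU}(1+w_{ik}-2|j-k|)$ for $1\le k\le v$. The sum of these outputs is $1+w_{ij}$.

Put $u_1=w_{ij}$ and $u_{a+1}=\tau(u_a)$, and accumulate the sum $u$ of Lemma A.3 along the way. This takes $O(b)$ layers of bounded width, where signals are forwarded by $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. Forwarding all signals makes any subnetwork layered at polynomial cost, which is harmless for the negligible parts. We obtain a layered reader for length $sv^2b$ with $O(v+b)$ neurons and $O(v^2+b)$ weights, up to negligible terms.

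Run the modules of Lemma 2 one after another, forwarding the $O(1)$ signals that connect them. Remove the ReLUs as in A.5, using $\sigma'(0+)=-2r^2-2\ne0$. The choice $v^2\asymp b\asymp r\asymp\sqrt{H_\epsilon/\log H_\epsilon}$ gives the first claim. The choice $v\asymp b\asymp(H_\epsilon/\log(r+1))^{1/3}$ gives the second. ∎

## Appendix B. Discussion of the Optimal Approximation Rate

Zhuo et al. derive the optimality of $O(\epsilon^{-d/n})$ from DeVore et al. (1989). That lower bound assumes that the parameters are selected continuously from $f$. It does not apply to the bare existence of an approximating network, which is what their theorem and ours assert. Our lower bounds assume neither continuity nor bounded weights, and they allow the architecture to depend on $f$.

Our constructions select the weights discontinuously and need high precision. In Theorem 1, the order of the shared activation also grows as $\epsilon\to0$. The results describe what PolyReLU networks can represent. They make no claim about training or about the number of arithmetic operations.
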